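# A Sharp Threshold for Duplication to Be the Maximum Likelihood Input of the Binary Deletion Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum likelihood upper bound for the binary deletion channel requires, for each output $y$ of length $m$, an input of length $n$ that contains $y$ as a subsequence most often. When $n=Fm$ for an integer $F\ge2$, a natural guess is to repeat each bit of $y$ exactly $F$ times. We ask when this guess is exactly right. For large $L$, and uniformly in $F$, we find the asymptotic value of the smallest number of runs at which it fails for some output whose runs all have length at least $L$. For $F=2$ this threshold is $(1+o(1))\sqrt{2/27}\,(27/4)^L$. We also give matching bounds on the worst loss above the threshold. Letting $F\to\infty$ yields, for large $L$, the exact maximum subsequence density of every word with at most $(1-o(1))(e^2/2)^L$ runs, all of length at least $L$. For large $L$, failure also requires an exponentially long approximate repeat among the run lengths. Finally, for unrestricted outputs and each fixed $F$, we find the exact exponent of the worst loss. It is nonzero, contrary to a hypothesis of Li, and the alternating word attains it.

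## I. Introduction

The *maximum deletion matching* (MDM) problem was formulated by Li [1] in order to evaluate a maximum likelihood (ML) upper bound on the capacity of the binary deletion channel (BDC). Let $\#(x,y)$ be the number of embeddings of a binary word $y$ in $x$ as a subsequence. The problem is to find an input attaining

$$\overline{\#}(y):=\max_{x\in\{0,1\}^n}\#(x,y).$$

Few exact solutions are known. Menon and Singh [2] solved the problem for words with at most three runs. Kenyon [3] treated the limit $n\to\infty$ for these words and for several words of length four and five.

For $n=F|y|$, Li proposed the input obtained by repeating each bit of $y$ exactly $F$ times, and hypothesized that it loses only a subexponential factor. The tables in [1] show something else as well: for many short outputs, duplication loses nothing. This raises a question that does not seem to have been asked. *If all runs of $y$ are long, is duplication exactly optimal?*

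In this work, we show that the answer is yes up to a sharp threshold on the number of runs, and we locate that threshold, including its leading constant (Theorem 1). The closest results known to us concern other structures. Hästö [4] found the packing density of layered permutations whose layers have length at least logarithmic in their number. Hatami, Hirst and Norin [5] proved that the induced density of a sufficiently large balanced blow-up of a graph is asymptotically maximized by blow-ups of that graph. We also examine the two hypotheses of [1]. One is false for every $F\ge2$, and the other holds up to a factor $O(\sqrt{|y|})$ for each fixed $F$.

### A. Background

Throughout, $F\ge2$ is an integer, $p:=1/F$ is the retention probability and $d:=1-p$ is the deletion probability. Note that $1/4\le d^F\le 1/e$. The channel law is

$$W(y|x)=\#(x,y)\,p^{|y|}d^{|x|-|y|}.$$

Let $y$ have length $m$ and run lengths $\ell_1,\dots,\ell_r$, and let $n=Fm$. The duplicated word $x_{\rm dup}(y)$ has run lengths $F\ell_1,\dots,F\ell_r$. The *duplication ratio* of [1] is

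$$\gamma(y):=\frac{\#(x_{\rm dup}(y),y)}{\overline{\#}(y)}=\frac{1}{\overline{\#}(y)}\prod_{i=1}^r\binom{F\ell_i}{\ell_i}\le1 .$$

### B. Outline of the Paper

Section II gives binomial estimates and a system of inequalities satisfied by optimal inputs. Section III states the threshold theorem, proves it and verifies its tightness. Section IV treats pattern densities, outputs without long repeats, and unrestricted outputs.

## II. Preliminaries

### A. Notational Convention

A *factor* of a word is a block of consecutive letters. Constants in $O(\cdot)$ are absolute unless marked with a subscript. "For large $L$" means for $L\ge L_0$, where $L_0$ is an absolute constant. In particular, it does not depend on $F$ or $y$.

### B. The Likelihood of a Single Run

Put $b_k(a):=\binom ak p^kd^{a-k}$. For $a\ge k\ge1$,

$$\frac{b_k(a-1)}{b_k(a)}=\frac{a-k}{da}=1-\frac{k-pa}{da}.\tag{1}$$

Thus $b_k$ is unimodal, and its maximum $b_k^*$ is attained exactly at $a=Fk-1$ and $a=Fk$. Define

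$$\phi_k(a):=\frac{b_k(a)}{b_k^*}\le1,\qquad D(y):=W(y|x_{\rm dup}(y))=\prod_{i=1}^r b^*_{\ell_i},$$

with $D(\emptyset)=1$.

**Lemma 1.** *Let $k\ge1$, $\kappa:=\frac{2F-2}{2F-1}$ and $\omega:=2\kappa^{2F-1}\in[16/27,\,2/e)$.*

*(a) $b_k^*\ge 1/(4k)$. Hence $D(u)\ge4^{-|u|}$ for every word $u$.*

*(b) If $0<\tau\le1/2$ and $\phi_k(a)\ge1-\tau$, then $a\ge Fk-1-2F\sqrt{\tau k}$.*

*(c) $\phi_k(2Fk-2)=(1+O(1/k))\,\kappa^{-3/2}\omega^k$.*

*Proof.* (a) The distribution $\mathrm{Bin}(Fk,p)$ has mean and mode $k$. By Markov's inequality, at least half its mass lies on the $2k$ values below $2k$.

(b) Suppose $a=Fk-1-t$ with $t\ge1$. By (1),

$$e^{-2\tau}\le\phi_k(a)\le\prod_{j=1}^t\Big(1-\frac{j}{F^2k}\Big)\le e^{-t^2/(2F^2k)}.$$

(c) Uniformly in integers $G\ge2$, Stirling's formula gives

$$\binom{Gk}{k}=(1+O(1/k))\frac{G^k}{\sqrt{2\pi k}}\Big(1-\frac1G\Big)^{-(G-1)k-1/2}.$$

Hence $\phi_k(2Fk)=d^{Fk}\binom{2Fk}{k}/\binom{Fk}{k}=(1+O(1/k))\kappa^{1/2}\omega^k$. By (1), each of the two steps down to $2Fk-2$ multiplies this by $(1+O(1/k))/\kappa$. ∎

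### C. System of Inequalities for Optimality

It is convenient to drop the constraint on the input length. Let $M(y):=\max_xW(y|x)$, the maximum being over all finite words. It exists because $W(y|x)\le b_m(|x|)\to0$ as $|x|\to\infty$. We call a maximizer an *ML input*. Clearly

$$1/\gamma(y)\le M(y)/D(y).\tag{2}$$

**Lemma 2.** *If every ML input for $y$ has exactly $r$ runs, then $x_{\rm dup}(y)$ is the unique solution of the MDM problem.*

*Proof.* An input that contains $y$ and has run lengths $a_1,\dots,a_r$ has likelihood $\prod_i b_{\ell_i}(a_i)$. So the ML inputs are those with $a_i\in\{F\ell_i-1,F\ell_i\}$ for all $i$. Exactly one of them has length $Fm$. ∎

Fix an ML input $x$. Let $\mathbb P$ be the law of the set of retained positions, conditioned on the output being $y$. For a factor $z$, with $x=x'zx''$, let $S$ be the set of retained positions in $z$ and let $Y_z$ be the word that they spell. Let $\mathbb E_0$ denote expectation when positions are instead retained independently with probability $p$. Define

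$$g(u):=\frac1{M(y)}\sum_{y=y'uy''}W(y'|x')\,W(y''|x'').$$

By Bayes' rule, every event $E$ determined by $S$ satisfies

$$\mathbb P(E)=\mathbb E_0[g(Y_z);E].\tag{3}$$

**Lemma 3.** *For every word $z'$,*

$$\sum_u g(u)W(u|z')\le1,\tag{4}$$

*with equality for $z'=z$. Consequently,*

$$g(u)\le 1/D(u)\le4^{|u|},\qquad \mathbb P(Y_z=\emptyset)\le d^{|z|}.\tag{5}$$

*In particular, each position of $x$ is retained with $\mathbb P$-probability at least $p$.*

*Proof.* The sum in (4) equals $W(y|x'z'x'')/M(y)$. Taking $z'=x_{\rm dup}(u)$ and keeping one term bounds $g(u)$. The remaining claims follow from (3) and $g(\emptyset)\le1$. ∎

## III. The Duplication Threshold

**Definition 1.** Let $\mathcal Y(r,L)$ be the set of words with exactly $r$ runs, each of length at least $L$. With $N:=FL-1$, the *merging weight* is

$$\epsilon:=d^{2N}\binom{2N}{L}\Big/\binom NL=d^N\phi_L(2N).$$

For $\lambda\ge0$, let $\Psi(\lambda):=\max_{K\ge0}\lambda^K/K!$, where $K$ ranges over integers.

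The maximum is attained at $K=\lfloor\lambda\rfloor$. Thus $\Psi(\lambda)=1$ for $\lambda\le1$ and $\Psi(\lambda)>1$ for $\lambda>1$.

**Theorem 1 (Duplication Threshold).** *There are absolute constants $C$ and $L_0>C^2$ such that, for all integers $F\ge2$, $L\ge L_0$ and $r\ge1$, with $\eta:=C/\sqrt L$,*

$$\Psi\big((1-\eta)r\epsilon\big)\le\sup_{y\in\mathcal Y(r,L)}\frac1{\gamma(y)}\le\Psi\big((1+\eta)r\epsilon\big).\tag{6}$$

*If $(1+\eta)r\epsilon<1$, then $x_{\rm dup}(y)$ is the unique solution of the MDM problem for every $y\in\mathcal Y(r,L)$.*

Together with Lemma 1(c), this gives the following.

**Corollary 1.** *For large $L$, the smallest $r$ such that $\gamma(y)<1$ for some $y\in\mathcal Y(r,L)$ is*

$$(1+O(L^{-1/2}))\;d\,\kappa^{3/2}\,(d^F\omega)^{-L}.$$

*For $F=2$ it is $(1+O(L^{-1/2}))\sqrt{2/27}\,(27/4)^L$.*

### A. Intuition

Suppose the input has $2K$ more runs than the output. The channel can remove them by erasing $K$ whole runs, which merges their neighbors. If the output runs have length $L$ and the input runs have length $N$, each merge multiplies the likelihood by about $\epsilon$. There are about $r^K/K!$ ways to place the merges, which explains $\Psi(r\epsilon)$.

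Two kinds of merges are exponentially cheaper than this, and the proof must control both. First, a short input run is easy to erase. We use (4) to show that an ML input has no short runs. Second, two input runs may combine to fit a long output run well. In that case at least one of them fits it badly alone, and this limits the number of places where the merge can usefully occur.

### B. Proof of the Upper Bound in Theorem 1

In this subsection $L$ is large, all runs of $y$ have length at least $L$, and $x$ is an ML input. Put $h:=\lfloor\sqrt L\rfloor$. No bound on $r$ is assumed.

#### 1) Short windows

The next proof uses a local, randomized form of the operation of gathering all zeros in one place. Menon and Singh [2, Proposition 4.1] apply that operation to the whole input.

**Lemma 4.** *Let $z$ be a factor of $x$ of length $2Fh$ with at least $Fh$ zeros.*

*(a) For a position $t$ of a one in $z$, let $E_t$ be the event that $t\in S$, that $S$ contains at least two zeros, and that $|S|<L$. Then $\mathbb P(E_t)\ge p/2$.*

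*(b) The zeros of $z$ are consecutive.*

*The same statements hold with the two letters exchanged.*

*Proof.* Let $a$ be the number of zeros, so that $h\le pa\le2h$. If $X$ is binomial with success probability $p$ and at most $2Fh$ trials, then

$$\mathbb E_0[4^X;X\ge L-1]\le2^{1-L}\,\mathbb E_0[8^X]\le2^{1-L}e^{14h}=:\xi.\tag{7}$$

(a) By (3), (5) and (7), $\mathbb P(t\in S,\ |S|\ge L)\le4p\xi$.

A word with $j\ge1$ ones and at most one zero has $g\le4(4j)^2$, by (5) and Lemma 1(a). Under independent retention, the second moment of the number of retained ones, given $t\in S$, is at most $(h+2)^2$. Independently, at most one zero is retained with probability $d^a(1+pa/d)\le(1+4h)e^{-h}$. Since $\mathbb P(t\in S)\ge p$,

$$\mathbb P(E_t)\ge p\big(1-4\xi-64(h+2)^2(1+4h)e^{-h}\big)\ge p/2 .$$

(b) Let $q_t$ be the fraction of the zeros of $z$ lying to the left of the one at position $t$. Put $\Delta:=\sum_tq_t(1-q_t)$, and suppose that $\Delta>0$. Choose a zero of $z$ uniformly at random, and move all the other zeros next to it. Call the resulting word $z'$. We show that the average of the left side of (4) exceeds $1$.

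Call a word *simple* if no one lies between two of its zeros. We first compare the contributions of simple words to (4) for $z'$ and for $z$.

Under independent retention, condition on the set $S_1$ of retained ones, of size $j$, and on the number $i$ of retained zeros. If $i=0$, the two inputs give the same output. Let $i\ge1$. The ones in $S_1$ split the zeros of $z$ into classes of relative sizes $\theta_0,\dots,\theta_j$. The word $1^k0^i1^{j-k}$ is produced by $z'$ with probability $\theta_k$, averaged over $z'$. It is produced by $z$ with probability

$$\pi_k=\binom{\theta_ka}{i}\Big/\binom ai\le\theta_k^i.$$

Hence $\theta_k-\pi_k\ge0$. For $i\ge2$ we have, more strongly, $\theta_k-\pi_k\ge\pi_k(1-\theta_k)$.

Each class lies on one side of each $t\in S_1$, so $1-\theta_k\ge q_t(1-q_t)$. If $i+j<L$, this implies

$$1-\theta_k\ge\frac1L\sum_{t\in S_1}q_t(1-q_t).$$

Every factor of $y$ shorter than $L$ is simple, and $g$ vanishes on words that are not factors of $y$. Multiply by $g$, remove the conditioning and apply (3). The contribution of simple words increases by at least

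$$\frac1L\sum_tq_t(1-q_t)\,\mathbb P(E_t)\ge\frac{p\Delta}{2L}.\tag{8}$$

It remains to bound the contribution of the other words for $z$. A factor of $y$ that is not simple contains a whole run of ones between two zeros. It therefore has at least $L+2$ letters and contains $010$ as a subsequence. There are exactly $a^2\Delta$ embeddings of $010$ in $z$. A union bound over them, with (5) and (7), bounds this contribution by

$$a^2\Delta\,(4p)^3\xi\le256h^2\xi\,p\Delta .$$

For large $L$ this is smaller than (8), contradicting (4). Thus $\Delta=0$. ∎

#### 2) Run lengths of an ML input

**Lemma 5.** *Every run of $x$ has length at least $N-2F/\sqrt L$.*

*Proof.* We have $4^{-m}\le W(y|x)\le(ep|x|/m)^m$, so $|x|\ge FL/(4e)\ge2Fh$. We first show that every run has length at least $Fh$. Suppose that some run, say of ones, is shorter.

If it is an interior run, take a factor $z$ of length $2Fh$ containing it and both adjacent zeros. By Lemma 4(b), $z$ has fewer than $Fh$ zeros. It then has more than $Fh$ ones, so some of them lie outside the run. The ones of $z$ are therefore not consecutive, contradicting Lemma 4(b) with the letters exchanged.

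If it is the first run, let $z$ be the prefix of length $2Fh$. The second run is interior or last, so $z$ has at least $Fh$ zeros. For $t$ in the first run, the event $E_t$ forces the first run of $y$ to be shorter than $L$. This contradicts Lemma 4(a). The last run is treated symmetrically.

By (5), each run is now erased with $\mathbb P$-probability at most $e^{-h}$. Let $z$ be a run of length $a<N$. With probability at least $1-3e^{-h}$, neither $z$ nor an adjacent run is erased. Then $Y_z$ is a whole run of $y$, so $|Y_z|\ge L$.

Apply (4) with $z'$ a run of length $N$ of the same letter. Since $b_k(N)/b_k(a)$ increases with $k\le a$,

$$1\ge\sum_{k=L}^a\mathbb P(|Y_z|=k)\frac{b_k(N)}{b_k(a)}\ge\frac{1-3e^{-h}}{\phi_L(a)}.$$

So $\phi_L(a)\ge1-L^{-2}$, and Lemma 1(b) gives the claim. ∎

#### 3) Products of triangular matrices

**Lemma 6.** *Let $T_1,\dots,T_r$ be nonnegative upper triangular matrices indexed by $\{0,\dots,K\}$, with diagonal entries $\alpha_{i,s}:=T_i(s,s)\le1$. Suppose that $\epsilon_1\ge0$, $0<2\sigma\le\nu$, and*

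$$T_i(s-k,s)\le\sigma^k\quad(k\ge1),\tag{9}$$

$$T_i(s-1,s)\le\epsilon_1+\sigma(1-\alpha_{i,s-1})+\sigma(1-\alpha_{i,s}).\tag{10}$$

*Then, with $\epsilon_2:=\epsilon_1+4\sigma^2/\nu$,*

$$(T_1\cdots T_r)(0,K)\le V_K(r\epsilon_2),\qquad V_s(\lambda):=\sum_{k=0}^s\binom sk\nu^{s-k}\frac{\lambda^k}{k!}.$$

*Proof.* The functions $V_s$ are nondecreasing on $[0,\infty)$. They satisfy $V_0=1$ and

$$V_s(\lambda)=\nu V_{s-1}(\lambda)+\int_0^\lambda V_{s-1}.\tag{11}$$

Let $f_i(s):=(T_1\cdots T_i)(0,s)$, with $f_0(s)=\mathbf 1[s=0]$ and $f_i(s)=0$ for $s<0$. We prove $f_i(s)\le V_s(i\epsilon_2)$ for all $i$ by induction on $s$. The case $s=0$ is clear, as is the case $i=0$.

Fix $s,i\ge1$ and put $\Sigma(s'):=\sum_{j=0}^{i-1}f_j(s')$. We have

$$f_j(s)=\alpha_{j,s}f_{j-1}(s)+\sum_{k\ge1}f_{j-1}(s-k)T_j(s-k,s).\tag{12}$$

Summing (12) at level $s-1$ over $j\le i$ and using (9) gives

$$\sum_{j=1}^i(1-\alpha_{j,s-1})f_{j-1}(s-1)\le\mathbf 1[s=1]+\sum_{k\ge2}\sigma^{k-1}\Sigma(s-k).\tag{13}$$

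Iterating (12) at level $s$ gives

$$f_i(s)=\sum_{j=1}^iA_j\sum_{k\ge1}f_{j-1}(s-k)T_j(s-k,s),\qquad A_j:=\prod_{j<j'\le i}\alpha_{j',s}.$$

Here $A_j\le1$, and $\sum_j(1-\alpha_{j,s})A_j\le1$ by telescoping. Use (10) and (13) for $k=1$, and (9) for $k\ge2$. This yields

$$f_i(s)\le\epsilon_1\Sigma(s-1)+\sigma\mathbf 1[s=1]+\sigma\max_{j<i}f_j(s-1)+2\sum_{k\ge2}\sigma^k\Sigma(s-k).$$

By (11), $V_{s-k}\le\nu^{1-k}V_{s-1}$. Also $2\sum_{k\ge2}\sigma^k\nu^{1-k}\le4\sigma^2/\nu$. The induction hypothesis and (11) now give

$$f_i(s)\le2\sigma V_{s-1}(i\epsilon_2)+\epsilon_2\sum_{j<i}V_{s-1}(j\epsilon_2)\le V_s(i\epsilon_2).\qquad∎$$

#### 4) Summing over embeddings

The first and last letters of $x$ are retained with positive probability, so they agree with those of $y$. Hence $x$ has $r+2K$ runs for some $K\ge0$. Call their lengths $a_1,\dots,a_{r+2K}$.

We group the runs of $x$ into $r$ blocks of odd size, as in Bruda [6, Section 3]. Given an embedding and $1\le i<r$, let the first letter of run $i+1$ of $y$ lie in run $i+1+2s_i$ of $x$. Put $s_0=0$ and $s_r=K$. The sequence $(s_i)$ is nondecreasing, and runs $i+2s_{i-1},\dots,i+2s_i$ of $x$ produce exactly run $i$ of $y$. Therefore

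$$M(y)/D(y)\le(T_1\cdots T_r)(0,K),\tag{14}$$

where $T_i$ is upper triangular and, for $s\le s'$,

$$T_i(s,s'):=\phi_{\ell_i}\Big(\sum_{j=s}^{s'}a_{i+2j}\Big)\prod_{j=s}^{s'-1}d^{\,a_{i+2j+1}}.$$

By Lemma 5, $d^{a_j}\le\rho:=16^{1/\sqrt L}d^N$ for all $j$. Set $\sigma:=L^2\rho$ and $\nu:=1/L$. Then $2\sigma\le\nu$, and (9) holds.

To verify (10), write $\ell=\ell_i$, $a=a_{i+2s-2}$ and $a'=a_{i+2s}$. The two diagonal entries are $\phi_\ell(a)$ and $\phi_\ell(a')$, and

$$T_i(s-1,s)\le\rho\,\phi_\ell(a+a').$$

If either diagonal entry is at most $1-L^{-2}$, then (10) holds because $\sigma L^{-2}=\rho$.

Otherwise Lemma 1(b) gives $a+a'\ge2F\ell-2-4F\sqrt\ell/L$. The function $\phi_\ell$ decreases beyond $F\ell$. By (1), lowering its argument by one multiplies it by at most $1/d$. With Lemma 1(c), we obtain

$$\begin{aligned}\phi_\ell(a+a')&\le256^{\sqrt\ell/L}\,\phi_\ell(2F\ell-2)\\&=(1+O(1/L))\,256^{\sqrt\ell/L}\,\omega^{\ell-L}\phi_L(2N)\\&\le(1+O(L^{-1/2}))\,\phi_L(2N).\end{aligned}$$

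The last step uses $\sqrt\ell-\sqrt L\le\ell-L$ and $256^{1/L}\omega\le1$. So (10) holds with $\epsilon_1=(1+O(L^{-1/2}))\epsilon$. Moreover,

$$\frac{\sigma^2}{\nu\epsilon}=O\big(L^5(d^F/\omega)^L\big),\qquad \frac{d^F}{\omega}\le\frac{27}{16e}<1.$$

For a suitable absolute $C$ we therefore have $r\epsilon_2\le(1-\nu)\lambda$, where $\lambda:=(1+\eta)r\epsilon$. By (14) and Lemma 6,

$$1\le\frac{M(y)}{D(y)}\le\sum_{k=0}^K\binom Kk\nu^{K-k}(1-\nu)^k\frac{\lambda^k}{k!}\le\Psi(\lambda).$$

With (2), this is the upper bound in (6). If $\lambda<1$ and $K\ge1$, the sum is strictly less than $1$, which is impossible. So $K=0$ whenever $\lambda<1$, and Lemma 2 gives uniqueness. ∎

### C. Verification of the Tightness

We now prove the lower bound in (6). Let $\lambda:=(1-\eta)r\epsilon$. We may assume $\lambda>1$. Put $K:=\lfloor\lambda\rfloor\le r\epsilon<r$.

Let $y$ consist of $r-1$ runs of length $L$, followed by one run of large length $\Lambda$. Let $x$ begin with the same letter and consist of $r-1+2K$ runs of length $N$, followed by one run of length $F\Lambda+\delta$, where $\delta:=r-1-2KN$. Then $|x|=F|y|$.

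Choose $K$ of the first $r-1$ runs of $y$. Going from left to right, assign three runs of $x$ to each chosen run and one to every other run. In each triple, require that the middle run is erased and that neither outer run is. Different choices erase different sets of runs, so they give disjoint events.

Relative to $b_L^*$, a single run of length $N$ has weight $1$, and a triple has weight

$$d^{2N}\,\frac{\binom{2N}L-2\binom NL}{\binom NL}\ge(1-2^{1-L})\epsilon .$$

Since $\binom{r-1}K\ge(r(1-\epsilon))^K/K!$, for large $L$ we get

$$\frac1{\gamma(y)}\ge\binom{r-1}K\big((1-2^{1-L})\epsilon\big)^K\phi_\Lambda(F\Lambda+\delta)\ge\Psi(\lambda)\,\phi_\Lambda(F\Lambda+\delta).\tag{15}$$

We have $|\delta|/F\le r+2rL$. For large $\Lambda$, (1) gives $\phi_\Lambda(F\Lambda+\delta)=\exp\big(O(\delta^2/(F^2\Lambda))\big)$. This tends to $1$ as $\Lambda\to\infty$, uniformly in $F$. The proof of Theorem 1 is complete. ∎

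## IV. Pattern Densities and Other Classes of Outputs

### A. Previous Work

#### 1) Finite lengths

Srinivasavaradhan, Du, Diggavi and Fragouli [7] showed that the MDM problem is equivalent to its continuous relaxation. Menon and Singh [2] proved that a word with at most three runs has an optimal input with the same number of runs. They observed that this can fail for alternating words with four or more runs. Bruda [6] bounded $\#(x,y)$ in terms of the runs of both words, with equality when both alternate.

Li [1] made two hypotheses. Hypothesis 1 says that the alternating word minimizes $\gamma$ among words of its length. Hypothesis 2 says that $\frac1n\log\min_y\gamma(y)\to0$ for each fixed $F$.

#### 2) Limiting densities

The maximum density of $y$ is

$$\operatorname{dens}(y):=\lim_{n\to\infty}\ \max_{|x|=n}\#(x,y)\Big/\binom nm .$$

The limit exists because the ratio is nonincreasing in $n$, as one sees by deleting a random letter. Kenyon [3] showed that $\operatorname{dens}(1010)=3/(4e^2)$, with an optimizer that mixes the two letters over an interval. He also treated words with at most three runs and sketched the cases $11010$, $10110$ and $10101$.

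### B. Maximum Densities via Theorem 1

**Corollary 2.** *Let $L\ge L_0$, let $\eta$ be as in Theorem 1, and put $\lambda:=r(2/e^2)^L$. If $(1+\eta)\lambda\le1$, then every $y\in\mathcal Y(r,L)$ satisfies*

$$\operatorname{dens}(y)=\frac{m!}{m^m}\prod_{i=1}^r\frac{\ell_i^{\ell_i}}{\ell_i!}.\tag{16}$$

*If $(1-\eta)\lambda>1$, then (16) fails for some $y\in\mathcal Y(r,L)$.*

*Proof.* As $F\to\infty$, the quantity $1/\gamma(y)$ tends to the ratio of the left side of (16) to the right side. Also $\epsilon\to(2/e^2)^L$. The first claim follows from (6) and the continuity of $\Psi$. For the second, the word in (15) does not depend on $F$, and the last factor there tends to $1$ uniformly in $F$. Fix a large $\Lambda$ and let $F\to\infty$. ∎

### C. Outputs Without Long Repeats

The word in Section III-C is periodic apart from its last run. We show that any failure of duplication for long runs requires some repetition.

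**Definition 2.** A word has a *repeat of length $w$* if there are indices $i\ne i'$ with $1/2<\ell_{i+k}/\ell_{i'+k}<2$ for all $0\le k<w$. The two stretches may overlap.

**Theorem 2.** *Let $L$ be large and put $w:=\lceil e^{L/100}\rceil$. Suppose that all runs of $y$ have length at least $L$ and that $y$ has no repeat of length $w$. Then, for every integer $F\ge2$, $x_{\rm dup}(y)$ is the unique solution of the MDM problem.*

*Proof.* Let $x$ be an ML input, and let $z$ be a run of $x$. By Lemma 5, $\mu:=p|z|\ge L-1$. Call $z$ *good* for an embedding if $\big||Y_z|-\mu\big|<\mu/3$.

By (5) and Lemma 1(a), $g(Y_z)\le1+4|Y_z|$. Under independent retention, the Chernoff bound shows that $z$ fails to be good with probability at most $2e^{-\mu/27}$. By (3) and the Cauchy–Schwarz inequality,

$$\mathbb P(z\text{ is not good})=O(\mu e^{-\mu/54})\le\frac1{8(w+2)}.\tag{17}$$

By Lemma 2, it suffices to show that $x$ has $r$ runs. If $x$ has at most $w+2$ runs, then some embedding makes all of them good. No run is erased in that embedding, and the claim follows.

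Otherwise, let $I_j$ be the number of runs in the word retained from the first $j$ runs of $x$. Fix $j$, and take $w+2$ consecutive runs of $x$ that include run $j$. If they are all good, then $I$ increases by one at each step through them. Moreover, each of the $w$ inner runs $j'$ produces exactly run $I_{j'}$ of $y$.

Draw two independent embeddings. By (17), with probability at least $3/4$ both make all $w+2$ runs good. They must then give the same value of $I_j$, since otherwise $y$ would have a repeat of length $w$. A distribution with collision probability at least $3/4$ has an atom of mass at least $3/4$. So $\mathbb P(I_j=i_j)\ge3/4$ for some integer $i_j$.

By (17), $\mathbb P(I_{j+1}=I_j+1)>1/2$ and $\mathbb P(I_1=1)>1/2$. Hence $i_{j+1}=i_j+1$ and $i_1=1$, so $i_j=j$ for all $j$. For the last run of $x$ we always have $I_j=r$. Thus $x$ has $r$ runs. ∎

**Corollary 3.** *Let $L$ be large, and let $\ell_1,\dots,\ell_r$ be independent and uniform on $\{L,2L\}$. With $w$ as above and $w':=16^L+2FL$,*

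$$1-r^22^{-w}\le\Pr\{\gamma(y)=1\}\le(1-2^{-w'})^{\lfloor r/w'\rfloor}.$$

*For fixed $F$, the transition for these random words therefore occurs at $\log\log r=\Theta_F(L)$.*

*Proof.* A given pair $i\ne i'$ starts a repeat of length $w$ with probability at most $2^{-w}$. The lower bound follows from Theorem 2.

For the upper bound, it suffices to show that $w'$ consecutive runs of length $L$ force $\gamma(y)<1$. Replace their duplicates in $x_{\rm dup}(y)$ by $w'+2$ runs. Give the first $2FL$ of these length $FL-1$, and the rest length $FL$. The total length is unchanged.

There are $16^L$ triples of consecutive runs of length $FL$ in the new block. As in Section III-C, merging any one of them contributes, relative to $D(y)$,

$$d^{2FL}\left(\binom{2FL}L\Big/\binom{FL}L-2\right)\ge16^{-L}(2^L-2).$$

These events are disjoint, and their total contribution exceeds $1$. ∎

### D. The Worst Duplication Ratio

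We now remove all assumptions on the run lengths. Put

$$\beta:=\frac{(F+1)^{(F+1)/2}}{2F\,(F-1)^{(F-1)/2}}.$$

The expansion $\ln(2\beta)=1-\sum_{k\ge1}\frac{p^{2k}}{2k(2k+1)}$ shows that $1<3\sqrt3/4\le\beta<e/2$.

**Theorem 3.** *For each integer $F\ge2$ there is a constant $\theta\in(0,1)$ such that every word $y$ of length $m$ with $r$ runs satisfies*

$$1/\gamma(y)\le\sqrt2\,\beta^m\theta^{m-r}.\tag{18}$$

*The alternating word satisfies $1/\gamma(y)=\Omega_F(\beta^m/\sqrt m)$. Consequently,*

$$\lim_{m\to\infty}\frac1{Fm}\log\min_{|y|=m}\gamma(y)=-\frac{\log\beta}{F}<0,$$

*and every minimizer has $m-O_F(\log m)$ runs.*

*Proof.* Let $x$ and $y$ alternate and begin with the same letter. Their embeddings are the sequences $i_k=k+2s_k$ with $0\le s_1\le\dots\le s_m\le\lfloor(n-m)/2\rfloor$. This gives the known count $\binom{\lfloor(n+m)/2\rfloor}{m}$ (cf. [6]), which is $\Theta_F((F\beta)^m/\sqrt m)$ by Stirling's formula. Duplication gives $F^m$. This proves the claim for the alternating word.

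For (18), fix any $x$ of length $n$ and extend it arbitrarily to a word indexed by $\mathbb Z$. Let $P_0$ and $P_1$ be the coordinate projections of $\ell^2(\mathbb Z)$ onto its zeros and its ones. Let $Z$ be the right shift, and put $t:=\sqrt{(1-p)/(1+p)}$. Define

$$H:=(1-t^2)\sum_{k\ge1}t^{k-1}Z^k=tI+U,\qquad U:=(Z-tI)(I-tZ)^{-1}.$$

The operator $U$ is unitary, because $|\zeta-t|=|1-t\zeta|$ whenever $|\zeta|=1$.

Let $v(i)=t^{i-1}$ and $v'(i)=t^{n-i}$ for $1\le i\le n$, and let both vanish elsewhere. Put $Q:=P_{y_m}HP_{y_{m-1}}\cdots HP_{y_1}$. Expanding the product gives

$$\langle v',Qv\rangle=(1-t^2)^{m-1}t^{n-m}\,\#(x,y).$$

Since $\|v\|\|v'\|\le(1-t^2)^{-1}$,

$$\#(x,y)\le t^{-(n-m)}(1-t^2)^{-m}\|Q\|=(F\beta)^m\|Q\|.\tag{19}$$

Split $Q$ according to the runs of $y$. A run $0^\ell$ other than the last contributes the factor $P_1(HP_0)^\ell$. For $\ell=1$ this is $P_1UP_0$, which has norm at most $1$. For a vector $f=P_0f$,

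$$\begin{aligned}\|P_1HP_0Hf\|&=\|tP_1Uf+P_1UP_0Uf\|\\&\le t\|P_1Uf\|+\|P_0Uf\|\le\sqrt{1+t^2}\,\|f\|.\end{aligned}$$

As $\|H\|\le1+t$, the factor has norm at most $c_\ell$, where

$$c_1:=1,\qquad c_\ell:=\sqrt{1+t^2}\,(1+t)^{\ell-2}\quad(\ell\ge2).$$

The same holds for runs of ones. The last run contributes norm at most $(1+t)^{\ell-1}\le\sqrt2\,c_\ell$. With $e_\ell:=F^{-\ell}\binom{F\ell}{\ell}$, (19) gives

$$1/\gamma(y)\le\sqrt2\,\beta^m\prod_{i=1}^r c_{\ell_i}/e_{\ell_i}.\tag{20}$$

We have $e_1=1$ and $e_2=2-p\ge3/2>c_2$. The ratio

$$\frac{e_{\ell+1}}{e_\ell}=\prod_{k=1}^{F-1}\frac{F\ell+k}{(F-1)\ell+k}$$

increases with $\ell$, and

$$\frac{e_3}{e_2}=\frac{(3-p)(3-2p)}{2(2-p)}\ge1+\frac1{1+p}>1+t .$$

The first inequality here is equivalent to $1-5p^2+2p^3\ge0$, which holds for $0\le p\le1/2$. The second holds because $t=\sqrt{1-p^2}/(1+p)$.

Therefore $c_\ell/e_\ell\le\theta^{\ell-1}$, where $\theta:=\max\{c_2/e_2,\ (1+t)e_2/e_3\}<1$. Substituting in (20) proves (18). Comparing (18) with the alternating word gives the limit. It also gives $\theta^{m-r}=\Omega_F(m^{-1/2})$ for every minimizer, which is the last claim. ∎

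**Remark.** Theorem 3 disproves Hypothesis 2 of [1] for every $F\ge2$, so the bounds derived there from that hypothesis need another justification. It proves Hypothesis 1 up to a factor $O_F(\sqrt m)$. We do not prove the exact form of Hypothesis 1.

## V. Conclusion

For integer $F\ge2$ and large $L$, duplication solves the MDM problem for all outputs with runs of length at least $L$ until the number of runs reaches $(1+o(1))/\epsilon$. Beyond that point extra input runs can help, and the function $\Psi$ describes the worst loss. Such a loss requires a long repeat among the run lengths. For unrestricted outputs and fixed $F$, the worst loss is $\beta^{m+o(m)}$.

We have not computed $L_0$, and we claim no new capacity bound. The exact thresholds for small $L$, the corresponding theory for non-integer $n/m$, and the exact form of Hypothesis 1 are left open.
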